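# Interactive Multi-Objective Optimization with a Slow Robot or a Fallible Human: Optimal Designs for Convex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines worst-case limits of interactive multi-objective optimization by a supervised robot. The robot knows $m\ge2$ bounded convex objectives on a convex region of radius $R$. A human ranks the outcomes by an unknown convex, nondecreasing, Lipschitz cost, and reports a subgradient only at outcomes that the robot physically attains. We consider deterministic strategies and do not charge for computation. If each answer is correct and takes time $D$, and the robot has speed at most $v$, the optimal time to reach a sufficiently small error $\epsilon$ is $\Theta\big(Dm\log(1/\epsilon)+(R/v)\sqrt{\log(1/\epsilon)}\big)$, in the worst case over state dimensions. A single design attains the optimal orders of both human workload and travel. If instead up to $k$ answers are arbitrarily wrong, with $k$ known and travel not charged, the optimal number of queries is $\Theta\big(m(k+\log(1/\epsilon))\big)$ for sufficiently small $\epsilon<1/m$.**

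## I. Introduction

A robot with conflicting objectives needs a person to tell it which compromise is best. She can seldom write her preferences down, but she can look at what the robot is doing and say how she would like it to change. Each consultation takes her time, and each situation she is asked to judge must first be reached by the robot.

Ong and Cortés [1] modeled this interaction and designed event triggers under which a gradient flow converges to the preferred solution. They observed that little is known about the optimal level of human involvement when time is critical. They also named errors in the human's answers as their first direction for future work. We address both questions over all deterministic strategies. How fast can the mission be completed, and how much does a wrong answer cost?

*Literature review.* Interactive methods based on local trade-offs go back to [2]. The designs in [1] and its sequel [3] follow a gradient flow, and their rates depend on smoothness and curvature. Cutting-plane methods remove this dependence. In dimension $d$ they use $O(d\log(1/\epsilon))$ queries, which is optimal [4], [5], but they jump between the centers of successive localization sets.

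The motion needed to stay inside such sets is studied in nested convex body chasing, where a factor $\sqrt d$ is unavoidable in Euclidean space [6] and is nearly attained in [7]. See [8], [9] for recent developments. Path lengths of gradient methods are studied in [10], which finds growth like the square root of the logarithm of the condition number for quadratics. We know of no earlier method that combines the optimal number of queries with a travel bound independent of the dimension.

In one dimension, search with $k$ wrong answers takes $\Theta(k+\log(1/\epsilon))$ queries [11]. With $m$ objectives, repeating every query gives $O(m(k+1)\log(1/\epsilon))$. Weighted majority [12] applied at centerpoints gives $O(mk+m^2\log(1/\epsilon))$, because its weights lack the convexity that makes central cuts efficient. Log-concave reweighting is used for corrupted contextual search in [13]. There the learner sees the normal of each cut before querying, whereas here the normal is the answer.

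*Statement of Contributions.* We work under the assumptions of Section II and write $\ell=\ln(4/\epsilon)$.

1. For correct answers, we give a design with at most $16m\ell$ queries and travel at most $123R\sqrt\ell$. The travel bound depends on neither the number of objectives nor the state dimension. The design avoids the chasing barrier by allowing queries outside the localization set.
2. For up to $k$ wrong answers, we give a design with at most $15m\ell+27mk$ queries. It replaces each cut by a projective contraction, which removes a constant fraction of the volume but excludes no outcome.
3. We prove that these bounds have optimal order for sufficiently small $\epsilon$, with $\epsilon<1/m$ required for the term $mk$. The travel lower bound already holds for two known linear objectives and unlimited queries, in state dimension $O(\ell)$.

We borrow the Gaussian-weighted centroid from [7], querying at running averages from [14], null steps from bundle methods, and accuracy certificates from [15]. Penalizing a contradicted candidate instead of discarding it is the principle behind [11], [12]. The updates (5) and (8) and their analyses are, to our knowledge, new.

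*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\mathbf e_i$ for the $i$th unit vector. Vector inequalities and the parts $a_\pm=\max\{\pm a,0\}$ are componentwise. A convex body is a compact convex set with nonempty interior. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## II. Problem Statement

The robot starts at the origin of a compact convex set $\mathcal X\subset\mathbb R^n$, with $\|x\|\le R$ on $\mathcal X$. It knows $\mathcal X$ and a continuous map $f:\mathcal X\to[0,1]^m$ with convex components, where $m\ge2$.

The human has a cost $c:\mathbb R^m\to\mathbb R$ that is convex, nondecreasing in each argument, and 1-Lipschitz for $\|\cdot\|_\infty$. Let $F=c\circ f$, with minimizer $x^*$. For $\epsilon\in(0,1)$, a state $x$ is *$\epsilon$-optimal* if $F(x)\le F(x^*)+\epsilon$.

The robot can query the human only at its current state $q$. The correct answer is $g(f(q))$, where $g(y)\in\partial c(y)$ is a fixed selection. For differentiable $c$ this is the gradient query of [1]. Correct answers satisfy $g\ge0$ and $\|g\|_1\le1$. The robot replaces any answer that violates these conditions by $0$.

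A *strategy* is a deterministic rule for moving, querying and stopping. It must stop at an $\epsilon$-optimal state for every admissible human. We study two quantities, each for the best strategy and the worst $n,\mathcal X,f,c,g$.

- $T^*$ is the stopping time when all answers are correct. The human handles one query at a time and takes time $D$ for each. The robot has speed at most $v$ and may move while it waits.
- $N_k^*$ is the number of queries when up to $k$ answers are replaced by arbitrary, adaptively chosen vectors. The robot knows $k$.

Both designs search the set of attainable or dominated outcomes,

$$Y=\{y\in[0,2]^m \mid f(x)\le y\text{ for some }x\in\mathcal X\}.$$

This is a convex body containing $[1,2]^m$.

We use two published facts. Let $U:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex with $0<\int e^{-U}<\infty$, and let $z$ be the centroid of $e^{-U}$.

- **(F1)** Every closed halfspace containing $z$ carries at least a fraction $1/e$ of the mass [16], [17]. This includes uniform measures on convex bodies.
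- **(F2)** $U(z)\le\inf U+d$ [18].

Since the human never reports values of $c$, the robot needs a way to select its final state. A *bound* is a pair $(p,b)$, where $p\in\mathcal X$ and $b$ is an affine function whose values on $Y$ differ by at most $2$. It is *valid* if $F(p)-c(y)\le b(y)$ for all $y\in Y$. An answer $g_t$ at state $q_t$ gives the bound $(q_t,s_t)$, with

$$s_t(y)=\langle g_t,f(q_t)-y\rangle. \tag{1}$$

This bound is valid when the answer is correct. The *gap* of a finite nonempty family of bounds $(p_i,b_i)$ is $\max_{y\in Y}\min_i b_i(y)$. The next result is the certificate argument of [15].

**Lemma 2.1 (Certificates):** *Consider a family of bounds with gap $\gamma$.*

*(i) From the family one can determine at most $m+1$ of its members and a state $\bar x\in\mathcal X$ such that, if those members are valid, then $F(\bar x)-F(x^*)\le\gamma$.*

*(ii) For $\delta\in(0,2]$, all functions in the family are at least $\gamma-\delta$ on a common subset of $Y$ of volume $(\delta/2)^m\operatorname{vol}Y$.*

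*Proof:* The convex sets $\{y\in Y\mid b_i(y)>\gamma\}$ have empty intersection. By Helly's theorem, so do at most $m+1$ of them. The minimax theorem gives convex weights $\omega_i$ on these members with $\sum_i\omega_ib_i\le\gamma$ on $Y$. For $\bar x=\sum_i\omega_ip_i$, convexity and validity give

$$F(\bar x)-F(x^*)\le\sum_i\omega_ib_i(f(x^*))\le\gamma.$$

For (ii), take the set $y^0+\frac\delta2(Y-y^0)$, where $y^0$ attains the gap. ∎

## III. Query Design for a Speed-Limited Robot

In this section all answers are correct. The robot keeps a base state and a density on $Y$. It queries only a fraction $1/(m+1)$ of the way from the base toward a state that dominates the centroid. The answer either cuts through or beyond the centroid, or certifies a small decrease in cost. We convert either event into a constant-factor loss of mass.

For $y\in Y$, let $X(y)$ be the point of least norm in $\{x\in\mathcal X\mid f(x)\le y\}$, and let $\rho(y)=\|X(y)\|^2$. The function $\rho$ is convex, and it is lower semicontinuous by compactness. The midpoint of $X(y)$ and $X(y')$ is feasible for $(y+y')/2$, so

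$$\rho\Big(\frac{y+y'}2\Big)\le\frac{\rho(y)+\rho(y')}2-\frac14\|X(y)-X(y')\|^2. \tag{2}$$

Set $\theta=1/(m+1)$ and $\lambda=m\ell/R^2$. Start with the base $x_0=0$ and with $U_0=\lambda\rho$ on $Y$, $U_0=+\infty$ elsewhere. At step $t\ge0$, let $z_t$ be the centroid of $e^{-U_t}$. The robot moves straight from its current position to

$$q_t=(1-\theta)x_t+\theta X(z_t) \tag{3}$$

and queries the human. With $s_t$ as in (1), it sets

$$a_t=\frac{s_t(z_t)_+}{m},\qquad x_{t+1}=\begin{cases}q_t,&a_t>0,\\ x_t,&a_t=0,\end{cases} \tag{4}$$

$$U_{t+1}(y)=U_t(y)+\begin{cases}m\ln\big(1+a_t/s_t(y)\big),&a_t>0\text{ and }s_t(y)>0,\\ 0,&a_t=0\text{ and }s_t(y)\ge0,\\ +\infty,&\text{otherwise.}\end{cases} \tag{5}$$

The added term is nonnegative, convex and lower semicontinuous. The base is only a stored point, and the robot does not return to it.

The number $a_t$ is a certified decrease. Convexity of $f$ gives $f(q_t)\le(1-\theta)f(x_t)+\theta z_t$, that is, $m(f(x_t)-f(q_t))\ge f(q_t)-z_t$. Since $g_t\ge0$,

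$$F(x_t)-F(q_t)\ge\langle g_t,f(x_t)-f(q_t)\rangle\ge s_t(z_t)/m.$$

Hence $F(x_{t+1})\le F(x_t)-a_t$ in both cases of (4).

Before step $N$, put $A_t=\sum_{i=t}^{N-1}a_i$, with $A_N=0$, so that $F(x_N)\le F(x_t)-A_t$. Also $F(0)-c(y)\le1$ on $Y$, because $f(0)\le y+\mathbf 1$. The following bounds are therefore valid:

$$(x_N,\,1-A_0),\qquad (x_N,\,s_t-A_{t+1})\ \text{ if }a_t>0,\qquad (q_t,\,s_t)\ \text{ if }a_t=0, \tag{6}$$

where $0\le t<N$. If their gap is at most $\epsilon$, the robot moves to the state given by Lemma 2.1(i) and stops. Otherwise it executes step $N$.

**Proposition 3.1 (Number of Queries):** *If the gap of (6) exceeds $\epsilon$, then $z_N$ is well defined, $\min U_N\le2m\ell$, and $N\le15m\ell$.*

*Proof:* By Lemma 2.1(ii), all functions in (6) are at least $\epsilon/2$ on a set $E\subset Y$ of volume $(\epsilon/4)^m\operatorname{vol}Y=e^{-m\ell}\operatorname{vol}Y$. Fix $y\in E$. A step with $a_t=0$ adds nothing to $U_t(y)$. A step with $a_t>0$ has $s_t(y)\ge A_{t+1}+\epsilon/2$, so

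$$1+\frac{a_t}{s_t(y)}\le\frac{A_t+\epsilon/2}{A_{t+1}+\epsilon/2}.$$

The product of these ratios telescopes. It is at most $2/\epsilon$, since the first bound in (6) gives $A_0+\epsilon/2\le1$. Thus $U_N\le\lambda R^2+m\ln(2/\epsilon)\le2m\ell$ on $E$. Writing $Z_t=\int e^{-U_t}$, we obtain

$$Z_N\ge e^{-3m\ell}\operatorname{vol}Y>0.$$

Now let $t<N$. We have $g_t\ne0$, since otherwise (6) would contain the zero function. Consider the open halfspace $\{s_t<s_t(z_t)\}$, which by (F1) carries at least a fraction $1/e$ of the mass. On it, (5) multiplies the density either by zero or by at most $(1+1/m)^{-m}\le1/2$. Therefore

$$Z_{t+1}\le\Big(1-\frac1{2e}\Big)Z_t\le e^{-1/5}Z_t.$$

As $Z_0\le\operatorname{vol}Y$, comparing the two estimates gives $N\le15m\ell$. ∎

The bound on $\min U_N$ also limits how far the targets $X(z_t)$ can drift. The averaging in (3) then filters out their step-to-step fluctuations.

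**Proposition 3.2 (Length of the Trajectory):** *The robot travels at most $123R\sqrt\ell$.*

*Proof:* Let $N$ be the last executed step and let $M_t=\min U_t$. Then $0=M_0\le\dots\le M_N\le2m\ell$. If $y^0$ minimizes $U_t$, convexity of the added terms and (2) give

$$M_t\le\tfrac12U_t(y)+\tfrac12M_t-\tfrac\lambda4\|X(y)-X(y^0)\|^2$$

for all $y\in Y$. Equivalently,

$$\|X(y)-X(y^0)\|^2\le\frac2\lambda\big(U_t(y)-M_t\big). \tag{7}$$

Let $J=\max\{1,\lceil N/m\rceil\}\le16\ell$ and $t_j=\min\{jm,N\}$ for $0\le j\le J$. Choose a minimizer $y_j$ of $U_{t_j}$ and put $\xi_j=X(y_j)$. Note that $\xi_0=0$. For $j<J$, define $d_j>0$ by

$$d_j^2=\frac2\lambda\big(m+M_{t_{j+1}}-M_{t_j}\big).$$

For $t_j\le t\le t_{j+1}$, (F2) gives $U_{t_j}(z_t)\le U_t(z_t)\le M_{t_{j+1}}+m$. Also $U_{t_j}(y_{j+1})\le M_{t_{j+1}}$. By (7),

$$\|X(z_t)-\xi_j\|\le d_j,\qquad\|\xi_{j+1}-\xi_j\|\le d_j.$$

Moreover, $\sum_jd_j^2\le\frac2\lambda(16m\ell+2m\ell)=36R^2$. By Cauchy–Schwarz, $S=\sum_jd_j\le24R\sqrt\ell$.

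For $t_j\le t<t_{j+1}$ we claim that

$$\|x_{t+1}-x_t\|\le\|x_t-\xi_j\|-\|x_{t+1}-\xi_j\|+2\theta d_j.$$

This is trivial if $x_{t+1}=x_t$. Otherwise it is the sum of two consequences of (3):

$$\|x_{t+1}-x_t\|\le\theta\|x_t-\xi_j\|+\theta d_j,\qquad \|x_{t+1}-\xi_j\|\le(1-\theta)\|x_t-\xi_j\|+\theta d_j.$$

Sum the claim over $t<N$. The differences telescope within each block, and the changes of $\xi_j$ between blocks contribute at most $S$. Each block has at most $m$ steps and $m\theta\le1$, so $\sum_{t<N}\|x_{t+1}-x_t\|\le3S$.

Finally, (3) gives $\|q_{t+1}-q_t\|\le\|x_{t+1}-x_t\|+2\theta d_j$. The travel between queries is thus at most $5S\le120R\sqrt\ell$. The first and last moves add at most $3R$, and $\ell>1$. ∎

Letting the robot wait for each answer yields our first main result.

**Theorem 3.3 (Simultaneous Workload and Travel Guarantee):** *With correct answers, the design (3)–(6) stops at an $\epsilon$-optimal state after at most $16m\ell$ queries and travel at most $123R\sqrt\ell$. Consequently,*

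$$T^*\le16Dm\ell+123\,\frac Rv\sqrt\ell .$$

## IV. Query Design under Wrong Answers

We now count only queries and allow wrong answers. One false cut can remove the solution, so no outcome may be excluded permanently. We represent each outcome by a ray in $\mathbb R^{m+1}$ and maintain a convex body containing the origin. An answer shortens the part of each contradicted ray that lies in the body, by a factor of at most two.

**Lemma 4.1 (Projective Cut):** *Let $K\subset\mathbb R^d$ be a convex body containing $0$. Let $h$ be a linear function that is nonnegative at the centroid of $K$, with $\max_Kh=1$. Then*

$$K'=\Big\{\frac{\eta}{1+h(\eta)_+}\ \Big|\ \eta\in K\Big\} \tag{8}$$

*is a convex body satisfying*

$$\tfrac12K\subset K'\subset K,\qquad K\cap\{h\le0\}\subset K',\qquad \operatorname{vol}K'\le e^{-1/15}\operatorname{vol}K.$$

*Proof:* Let $V(\zeta)=\inf\{r>0\mid\zeta\in rK\}$, possibly infinite, be the gauge of $K$. The map in (8) has inverse $\zeta\mapsto\zeta/(1-h(\zeta)_+)$ on $\{h<1\}$. Hence $K'=\{V+h_+\le1\}$, which is convex. The inclusions follow from $0\le h_+\le V$.

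Away from $\{h=0\}$ the map has Jacobian determinant $(1+h_+)^{-(d+1)}$, so

$$\operatorname{vol}K'=\int_K(1+h_+)^{-(d+1)}.$$

By (F1), $K_+=K\cap\{h\ge0\}$ has volume at least $e^{-1}\operatorname{vol}K$. Take $\eta^*\in K$ with $h(\eta^*)=1$. The set $\frac d{d+1}K_++\frac1{d+1}\eta^*$ lies in $K$ and has volume at least $e^{-2}\operatorname{vol}K$. On this set $h\ge1/(d+1)$, so the integrand is at most $1/2$. The volume ratio is therefore at most $1-\frac1{2e^2}\le e^{-1/15}$. ∎

The search starts from

$$K_0=\{(\tau y,\tau)\mid y\in Y,\ 0\le\tau\le1\}.$$

At step $t$, write the centroid of $K_t$ as $(\tau_tz_t,\tau_t)$, with $\tau_t>0$ and $z_t\in Y$. The robot queries at any state $q_t$ with $f(q_t)\le z_t$. Given the answer $g_t$, it forms

$$h_t(w,\tau)=\langle g_t,w-\tau f(q_t)\rangle,$$

using $\mathbf 1$ in place of $g_t$ here if $g_t=0$. This function is nonzero, and it is nonnegative at the centroid, so its maximum on $K_t$ is positive. The robot rescales it to have maximum $1$ and obtains $K_{t+1}$ from (8). The search uses neither $k$ nor $\epsilon$.

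**Proposition 4.2 (Convergence despite Errors):** *Let $N>k\ge0$. For any $N$ answers, delete any $k$ or fewer of the bounds $(q_t,s_t)$. The remaining family has gap at most $2\cdot4^ke^{-N/(15m)}$. In particular, if at most $k$ of the answers are wrong,*

$$\min_{t<N}F(q_t)-F(x^*)\le2\cdot4^k\,e^{-N/(15m)}. \tag{9}$$

*Proof:* Let $\gamma$ be the remaining gap. It is at most $2$ because $s_t(f(q_t))=0$. We may assume $\gamma>0$, so no retained answer is zero. By Lemma 2.1(ii), all retained $s_t$ are nonnegative on a set $E\subset Y$ of volume $(\gamma/2)^m\operatorname{vol}Y$.

Fix $y\in E$. At a retained step, $h_t\le0$ on the ray through $(y,1)$, so the ray's intersection with the body is unchanged. At a deleted step its length is at worst halved. Hence $K_N$ contains all $(\tau y,\tau)$ with $y\in E$ and $0\le\tau\le2^{-k}$. Comparing volumes,

$$2^{-k(m+1)}(\gamma/2)^m\le\frac{\operatorname{vol}K_N}{\operatorname{vol}K_0}\le e^{-N/15}.$$

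This gives the bound on $\gamma$. For (9), delete the wrong answers and evaluate the remaining bounds at $f(x^*)$. ∎

Each wrong answer thus costs at most a factor of four in the guarantee. If at most $N/(42m)$ of the first $N$ answers are wrong, the best visited state has error at most $2e^{-N/(30m)}$. It remains to identify a good final state.

**Theorem 4.3 (Workload with Wrong Answers):** *For every $k\ge0$, one has $N_k^*\le15m\ell+27mk$.*

*Proof:* Run the search for $N=\lceil15m(k\ln4+\ln(2/\epsilon))\rceil$ steps. By Proposition 4.2, the gap stays at most $\epsilon$ after any $k$ or fewer deletions.

The robot then performs *audits*. An audit uses Lemma 2.1(i) to select at most $m+1$ of the undeleted bounds. It proceeds in passes, each of which repeats the query of every selected bound once. For each selected bound, the robot compares two counts:

- the answers in this audit that agree with the original answer, plus the original itself;
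- the answers in this audit that disagree with it.

If after some pass the counts are equal for some bound, the robot deletes one such bound and starts a new audit. If $2k$ passes finish without a deletion, it moves to the state $\bar x$ of Lemma 2.1(i) and stops.

Suppose a bound is deleted after $j$ passes. Both counts then equal $(j+1)/2$. If the original answer is correct, all disagreeing answers are wrong. Otherwise all agreeing answers are wrong. So at least $(j+1)/2$ wrong answers belong to this bound, and different deleted bounds account for disjoint sets of answers. There are therefore at most $k$ deletions, and the audits ending in deletion use at most $2k$ passes in total.

In the final audit, each selected bound has at least $k+1$ agreeing answers among $2k+1$. One of these is correct, so the bound is valid and $\bar x$ is $\epsilon$-optimal. The number of queries is at most $N+4k(m+1)\le15m\ell+27mk$. ∎

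**Remark 4.4 (Black-Box Minimization):** Theorems 3.3 and 4.3 also hold for minimizing any convex function $c$ that is 1-Lipschitz for the Euclidean norm over the unit ball of $\mathbb R^m$. Take $f$ and $X$ to be the identity, $Y=\mathcal X$, and $q_t=z_t$ in Section IV, and admit answers with $\|g\|\le1$. The vector inequalities that needed $g\ge0$ become equalities. The estimate $c(0)-c(y)\le1$ and the oscillation bound $2$ still hold. In particular, with correct answers, $O(m\ell)$ subgradient queries along a path of length $O(\sqrt\ell)$ suffice.

## V. Worst-Case Examples

We now show that every term in the two theorems is necessary. In the first two examples, the state space can be translated and rescaled to fit any $R$.

**Proposition 5.1 (Cost of Accuracy):** *For $\epsilon$ below an absolute constant, $N_0^*=\Omega(m\ell)$.*

*Proof:* We use the classical bound [4], [5]. Minimizing to sufficiently small error $\epsilon$ a convex function $\phi$ on $[-1,1]^d$ that is 1-Lipschitz for $\|\cdot\|_\infty$ takes $\Omega(d\log(1/\epsilon))$ calls to any local first-order oracle. We take an oracle returning subgradients $a$ with $\|a\|_1\le1$.

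Let $d=\lfloor m/2\rfloor$, $\mathcal X=[-1,1]^d$ and $f(x)=\frac12(\mathbf 1+x,\mathbf 1-x)$, with a zero objective appended if $m$ is odd. Define

$$c(y,y')=\tfrac12\sup\big\{\langle a_+,2y-\mathbf 1\rangle+\langle a_-,2y'-\mathbf 1\rangle+\beta\big\},$$

where the supremum is over affine minorants $\langle a,\cdot\rangle+\beta$ of $\phi$ with $\|a\|_1\le1$. This cost is admissible and $c\circ f=\phi/2$. An oracle output $a$ at $x$ gives the correct answer $(a_+,a_-)$. Any strategy therefore minimizes $\phi$ to error $2\epsilon$ with the same number of queries. ∎

**Proposition 5.2 (Cost of Errors):** *If $\epsilon<1/m$, then $N_k^*\ge(m-1)(k+1)$.*

*Proof:* Let $\mathcal X$ be the probability simplex in $\mathbb R^m$ and $f(x)=x$. For each $j$, let $c_j(y)=\max_{i\ne j}y_i$. Its minimum on $\mathcal X$ is $0$. Its correct answer is $\mathbf e_i$, for the least maximizing index $i\ne j$.

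Answer every query $x$ with $\mathbf e_i$, where $i$ is the least index maximizing $x_i$ among all $m$ indices. This answer is correct for $c_j$ unless $i=j$. After fewer than $(m-1)(k+1)$ queries, two distinct indices $j,j'$ have each been named at most $k$ times. The answers are then admissible for both $c_j$ and $c_{j'}$. A state that is $\epsilon$-optimal for both has every coordinate at most $\epsilon<1/m$, which is impossible. So the robot cannot yet stop. ∎

The last example combines the hypercube argument of [6] with a hierarchy of scales as in [4]. The robot learns each bit of the human's preference only after it has moved to match the preceding one.

**Proposition 5.3 (Cost of Motion):** *Let $L\ge1$ be an integer with $\epsilon\le8^{-3L-2}$. There are two linear objectives on a polytope in $\mathbb R^{L+2}$ for which every strategy travels at least $R\sqrt L/6$ for some admissible human, however many correct answers it receives.*

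*Proof:* For $\sigma\in\{-1,1\}^L$, let $r_\sigma=\sum_{i=1}^L\sigma_i8^{-i}$. Let $\mathcal X$ be the convex hull of the points

$$\Big(\frac\sigma{\sqrt L},\ \frac{(1+r_\sigma)^2}4,\ \frac{(1-r_\sigma)^2}4\Big).$$

Write states as $(u,y)\in\mathbb R^L\times\mathbb R^2$ and let $f(u,y)=y$. The diameter of $\mathcal X$ is at most $3$. By scaling, it suffices to force travel $\sqrt L/2$ from an arbitrary initial state.

Define the affine function

$$Q_\alpha(y)=2(y_1+y_2)-1-2\alpha(y_1-y_2)+\alpha^2.$$

If a state is the mean of a random vertex $\sigma'$, then $Q_\alpha(y)=\mathbb E(r_{\sigma'}-\alpha)^2$. In particular, $\sqrt{Q_\alpha}$ is 1-Lipschitz in $\alpha$ at every state.

For a hidden $\sigma$, set $\alpha_j=\sum_{i\le j}\sigma_i8^{-i}$ and $\delta_j=8^{-j-1}$, so that $|\alpha_i-\alpha_j|\le2\delta_j$ for $i\ge j$. Let

$$c(y)=\tfrac14\max_{0\le j\le L}8^{-j}\big(Q_{\alpha_j}(y)-4\delta_j^2\big).$$

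The human returns the gradient of the first maximizing term. This cost is admissible because $\nabla Q_\alpha=(2-2\alpha,2+2\alpha)$. The closed sets $G_j=\{(u,y)\in\mathcal X\mid Q_{\alpha_j}(y)\le16\delta_j^2\}$ have four properties.

(a) *They are nested, and $G_0=\mathcal X$.* On $G_{j+1}$ we have $\sqrt{Q_{\alpha_j}}\le4\delta_{j+1}+\delta_j\le4\delta_j$. Also $|r_{\sigma'}|\le2\delta_0$ for all $\sigma'$.

(b) *Every $\epsilon$-optimal state lies in $G_L$.* The cost is at most $0$ at the vertex $\sigma$, and it exceeds $3\cdot8^{-L}\delta_L^2>\epsilon$ outside $G_L$.

(c) *Outside $G_j$, the answer depends only on $\sigma_1,\dots,\sigma_j$.* There we have $Q_{\alpha_j}-4\delta_j^2\ge\frac34Q_{\alpha_j}>0$, and $Q_{\alpha_i}\le\frac94Q_{\alpha_j}$ for $i>j$. So term $j$ strictly exceeds every later term.

(d) *On $G_j$ with $j\ge1$, one has $\sigma_ju_j\ge1/(2\sqrt L)$.* If $\sigma'$ first differs from $\sigma$ at an index $i\le j$, then $|r_{\sigma'}-\alpha_j|\ge\frac{12}7\,8^{-i}\ge8\delta_j$. By Markov's inequality, such vertices have total weight at most $1/4$.

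Fix a strategy, and let $\tau_j$ be the first time it enters $G_j$. By (a) and (b), these times are finite and nondecreasing, with $\tau_0=0$. By (c), the trajectory up to $\tau_j$ depends only on $\sigma_1,\dots,\sigma_j$. We can therefore choose the signs successively so that $\sigma_{j+1}u_{j+1}(\tau_j)\le0$. By (d), the robot travels at least $1/(2\sqrt L)$ between $\tau_j$ and $\tau_{j+1}$. Summing over $0\le j<L$ gives $\sqrt L/2$. ∎

Appending zero objectives extends this example to every $m\ge2$. We can now state the full characterization.

**Theorem 5.4 (Optimal Mission Time and Workload):** *There is an absolute constant $\epsilon_0>0$ such that, in the model of Section II, for all $m\ge2$ and $\epsilon\le\epsilon_0$,*

$$T^*=\Theta\Big(Dm\log\frac1\epsilon+\frac Rv\sqrt{\log\frac1\epsilon}\Big).$$

*If also $\epsilon<1/m$, then for every $k\ge0$,*

$$N_k^*=\Theta\Big(m\Big(k+\log\frac1\epsilon\Big)\Big).$$

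*Proof:* The upper bounds are Theorems 3.3 and 4.3. A mission lasts at least $D$ times the number of answers received, and at least its length divided by $v$. Propositions 5.1 and 5.3 thus bound $T^*$ below by a constant times each of its two terms, and hence by a constant times their sum. Propositions 5.1 and 5.2 do the same for $N_k^*$. ∎

## VI. Conclusions

For convex objectives and convex, nondecreasing, Lipschitz preferences, sparing the human and sparing the robot are compatible goals: one design has optimal worst-case order in both queries and travel. At high accuracy, each wrong answer costs $\Theta(m)$ additional queries.

The lower bounds concern deterministic strategies and use nonsmooth costs, so well-conditioned problems may be easier. Both designs use exact centroids, and we have not analyzed their computational cost. We have also not settled the mission time when wrong answers and the speed limit occur together. Asking each query of Section III $2k+1$ times gives $O\big(Dm(k+1)\ell+R\sqrt\ell/v\big)$, and it is open whether $(k+1)\ell$ can be replaced by $k+\ell$.
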